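\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\scheduling}{\textsf{Scheduling}}
\newcommand{\wcapacity}{\textsf{WCapacity}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{Sharp Bounds on the Price of Oblivious Power\\ in Wireless Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study link scheduling and weighted capacity in the SINR model, with threshold $\beta>1$ and no weak links, when the power of a link must be a function of its length. Halld\'orsson and Tonoyan showed that such \emph{oblivious} power gives an $O(\log\log\Delta)$-approximation of the optimum with unrestricted power control. Here $\Delta$ is the ratio of the longest to the shortest link length, and the metric must have doubling dimension $m$ below the path-loss exponent $\alpha$.

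We find the optimal form of this bound. In the same metrics, for each power scheme $l^{\tau\alpha}$ with $m/\alpha<\tau<1$, we give polynomial-time algorithms with ratio $\log_b\log\Delta+O(1)$, where $b=1/\max\{\tau,1-\tau\}$. This is optimal for the scheme up to the additive constant. In $\R^m$ with $m<\alpha$, the best ratio over \emph{all} functions of the length is $(1+o(1))\log\log\Delta/\log\min\{2,\alpha/m\}$, with logarithms to base two. For the same schemes and metrics, we also compute a schedule within a constant factor of the best one that uses the scheme. Finally, for $n$ links in an arbitrary metric, we obtain the ratio $\log\log\Delta+O(\log n)$ with mean power. The previous bound was the product of the two terms, and both terms are necessary.
\end{abstract}

\section{Introduction}

Links that share a wireless channel disturb one another, and a scheduler must decide which of them transmit together and at what power. The best power for a link may depend on every other link in its time slot. It is much simpler to let each link derive its power from its own length. Such rules are called \emph{oblivious}, and we ask precisely how much is lost by using them.

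\mypara{Problem Formulations}
The input is a set $L$ of $n$ links in a metric space. A subset is \emph{feasible} if some choice of powers satisfies the signal-to-interference-and-noise (SINR) condition at all of its receivers.

\scheduling: split $L$ into as few feasible sets as possible.

\wcapacity: given positive weights on the links, find a heaviest feasible subset.

\noindent Our algorithms use oblivious power. Except in Sec.~\ref{sec:fixed}, they are compared with an optimum that may use any powers. The scheme $P_\tau$ gives a link of length $l$ power proportional to $l^{\tau\alpha}$, where $\alpha$ is the path-loss exponent; $P_{1/2}$ is called mean power. The ratio of the longest to the shortest length is $\Delta$. A metric is \emph{fading} if its doubling dimension $m$ is less than $\alpha$.

\mypara{Related Work}
Fangh\"anel et al.~\cite{FKRV09} showed that every oblivious rule can lose a factor $\Omega(n)$. Halld\'orsson~\cite{H12} proved a lower bound of $\Omega(\log\log\Delta)$ for rules satisfying a regularity condition, and an upper bound of $O(\log n\log\log\Delta)$ in fading metrics. Our starting point is the theorem of Halld\'orsson and Tonoyan~\cite{HTprice}, which gives the ratio $O(\log\log\Delta)$ for both problems in fading metrics. It uses the conflict graphs of~\cite{HTgraphs}, where the ratio $O(\log^*\Delta)$ was obtained with non-oblivious power. The framework was later extended to variable data rates~\cite{HTsketch}. These papers leave an unspecified constant factor between the upper and lower bounds, so they do not say which oblivious rule is best.

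In general metrics, oblivious power approximates \emph{unweighted} capacity within $O(\log n+\log\log\Delta)$~\cite{HM11}, and in fact within $O(\log\log\Delta)$~\cite{HHMW13}. For {\scheduling} and {\wcapacity} this gives $O(\log n\log\log\Delta)$, the best bound we know of. A loss of $\Omega(\log n)$ is unavoidable there, even for links of equal length~\cite{HM11,HTprice}.

One may also restrict the optimum to the scheme used by the algorithm. A constant ratio for {\scheduling} is then known for $P_1$~\cite{T11}. For $m/\alpha<\tau<1$ we know of nothing better than $O(\log n)$~\cite{HM11} and $O(\log\log\Delta)$~\cite{HTprice}.

\mypara{Our Results}
As in~\cite{HTprice}, we assume that the SINR threshold exceeds $1$ and that powers can be scaled to dominate the noise. The order $\log\log\Delta$ cannot be lowered in the worst case. We strengthen the theorem of~\cite{HTprice} in three other ways.

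First, we obtain the optimal ratio. In fading metrics, for $m/\alpha<\tau<1$, we approximate both problems with $P_\tau$ within
\[
\log_{b(\tau)}\log\Delta+O(1),\qquad\text{where } b(\tau)=1/\max\{\tau,1-\tau\}
\]
(Thm.~\ref{T:main}). For $P_\tau$, only the additive constant can be improved. We also prove a lower bound for arbitrary functions of the length, with no regularity condition (Thm.~\ref{T:lower}). Together these show that the price of oblivious power in $\R^m$, $m<\alpha$, is
\[
(1+o(1))\,\frac{\log\log\Delta}{\log\min\{2,\alpha/m\}}.
\]
In the plane, mean power is thus asymptotically optimal for $\alpha>4$. For $2<\alpha\le4$ the optimum is approached by the powers $l^{2+\varepsilon}$. The graphs of~\cite{HTprice} cannot attain this ratio (Prop.~\ref{P:known}). We replace them by graphs that depend on the whole instance, in which a link is allowed closer to long links the more conflicts it has already had at smaller scales.

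Second, our loss can be made to track the instance. For the same metrics and schemes, we find a schedule within a constant factor of the best $P_\tau$-schedule (Thm.~\ref{T:fixed}).

Third, we remove the assumption on the metric. Mean power achieves the ratio $\log\log\Delta+O(\log n)$ for both problems in every metric and for every $\alpha>0$ (Thm.~\ref{T:general}). Neither term can be dropped, whichever oblivious rule is used.

\mypara{Roadmap}
Sec.~\ref{sec:model} sets up the model and some standard tools. Sec.~\ref{sec:known} shows where the known graphs fall short. The three algorithmic results are proved in Secs.~\ref{sec:main}, \ref{sec:fixed} and~\ref{sec:general}, and the lower bounds in Sec.~\ref{sec:lower}.

\section{Model and Definitions}\label{sec:model}

\mypara{Links}
Link $i$ has two \emph{nodes}, a sender $s_i$ and a receiver $r_i$, in a metric space with distance $d$. Its length is $l_i=d(s_i,r_i)>0$. We write $d_{ij}=d(s_i,r_j)$, let $d(p,i)$ be the distance from a point $p$ to the nearer node of $i$, and put $d(i,j)=\min\{d(s_j,i),d(r_j,i)\}$. The order $\prec$ sorts the links by increasing length, with ties broken arbitrarily. Logarithms are to base $2$ unless indicated. We assume $n\ge2$ and replace $\Delta$ by $\max\{\Delta,4\}$. Functions on links are extended to sets by summation.

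\mypara{Feasibility and Affectance}
Fix $\alpha>0$, $\beta>1$ and a noise level $N\ge0$. For positive powers $P$, a set $S$ is \emph{$P$-feasible} if
\[
\frac{P(i)}{l_i^\alpha}\ge\beta\Big(N+\sum_{j\in S\setminus\{i\}}\frac{P(j)}{d_{ji}^\alpha}\Big)\qquad\text{for all }i\in S.
\]
It is \emph{feasible} if this holds for some $P$. Let $\opt$ and $\opt_\tau$ be the least numbers of feasible and of $P_\tau$-feasible sets (\emph{slots}) that partition $L$.

We assume that there are no \emph{weak links}, that is, $P_\tau$ is scaled so that $P_\tau(i)\ge2\beta Nl_i^\alpha$ for all $i$. Any constant above $1$ could replace the factor $2$. Write $\sigma=\tau\alpha$. The \emph{affectance} of $j$ on $i$ and its truncation are
\[
a(j,i)=\frac{l_j^{\sigma}\,l_i^{\alpha-\sigma}}{d_{ji}^\alpha},\qquad \hat a(j,i)=\min\{1,a(j,i)\},
\]
with $a(i,i)=0$. For $S$ to be $P_\tau$-feasible, it is necessary that $a(S,i)\le1/\beta$ for all $i\in S$, and sufficient that $a(S,i)\le1/(2\beta)$ for all $i\in S$. We call $S$ \emph{safe} if $a(S,i)\le1/(4\beta)$ for all $i\in S$.

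\mypara{Fading Metrics}
A metric is \emph{fading}, with dimension $m<\alpha$, if for $0<r\le R$ every ball of radius $R$ contains at most $c_0(R/r)^m$ points at mutual distance at least $r$. If the dimension is defined as an infimum, as in~\cite{HTprice}, increase $m$ slightly; this preserves the condition $m/\alpha<\tau$. Hidden constants depend only on $\alpha,\beta,\tau,m,c_0$. As usual, arithmetic on distances takes unit time.

\mypara{Separation}
The four lemmas below are variants of standard facts~\cite{H12,HTgraphs,HW09,KV10}, proved here in the form we need. Let $\kappa=\frac12\min\{1,\beta^{1/\alpha}-1\}$ and $K=2/\kappa\ge4$. A set is \emph{separated} if $d(i,j)>\kappa\min\{l_i,l_j\}$ for any two of its links.

\begin{lemma}\label{L:sep}
Every feasible set is separated.
\end{lemma}
\begin{proof}
Multiplying the SINR conditions of $i$ and $j$ gives $d_{ij}d_{ji}\ge\beta^{2/\alpha}l_il_j$. Let $e=d(i,j)$. If $e$ is attained by the two senders or the two receivers, then $d_{ij}d_{ji}\le(e+l_i)(e+l_j)$. Otherwise $d_{ij}d_{ji}\le e(e+l_i+l_j)$, which is smaller still. Hence $1+e/\min\{l_i,l_j\}\ge\beta^{1/\alpha}$.
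\end{proof}

For a node $p$ and $r\ge0$, let
\[
Q(p,r)=\{i\in L:\ d(p,i)\le r,\ l_i\ge Kr\}.
\]
A separated set contains at most one link of $Q(p,r)$. Its indicator vector therefore lies in the polytope
\[
\cX=\{x\in\R_{\ge0}^L:\ x(Q(p,r))\le1\text{ for all nodes $p$ and all }r\ge0\}.
\]
It suffices to impose the $O(n^2)$ constraints with $r=d(p,i)$ for some $i$.

\begin{lemma}\label{L:pack}
In a fading metric, let $x\in\cX$, let $p$ be a point, and let $0<r\le R$.
\begin{itemize}
\item[(a)] $x(\{i: d(p,i)\le R,\ l_i\ge r\})=O((R/r)^m)$.
\item[(b)] If $\sigma>m$, then $\sum_{i:\,d(p,i)\le R,\ l_i\le R}x_il_i^\sigma=O(R^\sigma)$.
\end{itemize}
\end{lemma}
\begin{proof}
Among the nodes within distance $R$ of $p$, take a maximal set at mutual distance at least $r/K$. It has $O((R/r)^m)$ members $p'$, and the sets $Q(p',r/K)$ cover the links in (a). By (a), the lengths in $(2^{-q-1}R,2^{-q}R]$ contribute $O(2^{q(m-\sigma)}R^\sigma)$ to (b). Sum over $q\ge0$.
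\end{proof}

The remaining two lemmas hold in every metric and for every $\tau\in(0,1)$. They are the signal strengthening of~\cite{HW09} and the nearest-receiver argument of~\cite{KV10}.

\begin{lemma}\label{L:split}
If $\hat a(S,i)\le D$ for all $i\in S$, then $S$ can be split into $\lceil8\beta D\rceil^2$ safe sets in polynomial time.
\end{lemma}
\begin{proof}
Open $\lceil8\beta D\rceil$ classes and scan $S$ in increasing order. Put each link in a class whose current members have truncated affectance at most $1/(8\beta)$ on it. One exists by averaging. Then split each class in the same way, in decreasing order. Each link now receives at most $1/(4\beta)<1$ from its class, so no term is truncated.
\end{proof}

\begin{lemma}\label{L:near}
Let $S$ be nonempty and separated, let $j\notin S$, and suppose $l_i\ge\lambda l_j$ for all $i\in S$. After at most two links are deleted from $S$, the affectance of the rest on $j$ is at most $(K+2)^\alpha\lambda^{\sigma-\alpha}\max_{h\in S}a(S,h)$.
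\end{lemma}
\begin{proof}
Choose $h\in S$ minimizing $R=d(r_h,r_j)$. A link $i\in S$ with $d_{ij}\le R/(K+1)$ has $l_i\ge KR/(K+1)$, so it lies in $Q(r_j,R/(K+1))$. There is at most one such link. Delete it and $h$. Every other $i$ has $d_{ih}\le d_{ij}+R\le(K+2)d_{ij}$, and hence $a(i,j)\le(K+2)^\alpha(l_j/l_h)^{\alpha-\sigma}a(i,h)$.
\end{proof}

\section{Limitations of the Known Conflict Graphs}\label{sec:known}

The algorithm of~\cite{HTprice} colors the graph $\cG_\gamma^\delta$, in which links $j\prec i$ are adjacent if $d(i,j)\le\gamma l_i^\delta l_j^{1-\delta}$. We show that no choice of its parameters gives the optimal ratio. The instances are chains of rapidly growing links, of the kind used in~\cite{FKRV09,H12,HTagg}. They return in Sec.~\ref{sec:lower}.

\mypara{Chains}
Let $\Gamma\ge4$ be a sufficiently large constant power of $2$. Given integers $0\le z_1<\dots<z_T$, put $\ell_0=0$ and $\ell_t=\Gamma^{z_t}$. A \emph{chain} on these integers consists of $T$ links on the line. Link $t$ has its nodes at $\Gamma\ell_{t-1}$ and $\Gamma\ell_{t-1}+\ell_t$, in either orientation. The first $t$ links lie in $[0,2\ell_t]$. The left node of link $t\ge2$ is within distance $\Gamma^{z_{t-1}+1}$ of every node of an earlier link.

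\begin{lemma}\label{L:chain}
Every chain is feasible.
\end{lemma}
\begin{proof}
Kesselheim~\cite[Thm.~3]{K11} proved that a set of links of distinct lengths is feasible if each of its links $i$ satisfies
\[
\sum_{j\prec i}\Big(\frac{l_j^\alpha}{d_{ji}^\alpha}+\frac{l_j^\alpha}{d_{ij}^\alpha}\Big)\le\frac1{2\cdot3^\alpha(4\beta+2)}.
\]
Link $t$ of a chain is at distance at least $(\Gamma-2)\ell_{t-1}$ from the earlier links. The sum is thus at most $2(\Gamma-2)^{-\alpha}/(1-\Gamma^{-\alpha})$, which is small enough for large $\Gamma$.
\end{proof}

For $b>1$, call a sequence \emph{$b$-spread} if
\[
z_t-z_1\ge b\,(z_{t-1}-z_1+1)\qquad\text{for all }t\ge2.
\]
The \emph{standard} one is given by $z_1=0$ and $z_t=\lceil b(z_{t-1}+1)\rceil$. Since $z_t=O(b^t)$, it gives a chain of at least $\log_b\log\Delta-O(1)$ links with lengths in $[1,\Delta]$.

\begin{proposition}\label{P:known}
Let $m<\alpha$, $\gamma\ge1$ and $\delta,\tau\in(0,1)$. Suppose that in $\R^m$ every independent set of $\cG_\gamma^\delta$ is $P_\tau$-feasible. Then $1/\delta\le2-m/\alpha$, and some feasible set with lengths in $[1,\Delta]$ is a clique of size at least $\log_{2-m/\alpha}\log\Delta-O(1)$ in $\cG_\gamma^\delta$.
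\end{proposition}
\begin{proof}
Take a link of length $\ell\to\infty$. A unit link at distance $2\gamma\ell^\delta$ from its sender receives affectance $\Theta(\ell^{(\tau-\delta)\alpha})$, so $\delta\ge\tau$. Next, place an independent grid of $\Theta(\ell^{\delta m})$ unit links at distances between $2\gamma\ell^\delta$ and $3\gamma\ell^\delta$ from its receiver. They cause affectance $\Theta(\ell^{\delta m+(1-\tau-\delta)\alpha})$, so $\delta(\alpha-m)\ge(1-\tau)\alpha\ge(1-\delta)\alpha$. This proves the first claim. The chain on the standard $(1/\delta)$-spread sequence is a clique, because $d(h,t)\le\Gamma^{z_{t-1}+1}\le\ell_t^\delta$ for $h<t$.
\end{proof}

The base $2-m/\alpha$ is always smaller than $\min\{2,\alpha/m\}$. In the plane with $\alpha=4$, for example, these graphs lose at least $1.7\log\log\Delta-O(1)$, while the true price is $(1+o(1))\log\log\Delta$.

\emph{Remark.} For $m>1$, the proposition shows that the range $\delta>\frac{\alpha-m+1}{2(\alpha-m)+1}$ stated in the arXiv version of~\cite{HTprice} is too wide. The $O(\log\log\Delta)$ theorem of that paper is unaffected, and our proofs do not rely on it.

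\section{Approximations Based on Adaptive Conflict Graphs}\label{sec:main}

In this section the metric is fading, $m/\alpha<\tau<1$, and $b=b(\tau)$. Thus $m<\sigma<\alpha$.

The loss in Prop.~\ref{P:known} arises because a pairwise rule must treat every short link as if it were part of a dense grid. But a link that has had conflicts at many scales lies very near the nodes of many longer links, and links of that kind carry little power in total. We exploit this by building a graph $H_x$ for each $x\in\cX$. We refer to $x(S)$ as the \emph{mass} of $S$.

\mypara{The Graphs}
Let $\gamma\ge2$ be a constant to be fixed later. For $t\ge0$ put
\[
\lambda_t=2^{b^t+t},\qquad \Pi_t=\prod_{h<t}\lambda_h,\qquad \varepsilon_t=(t+1)^{-2}.
\]
Each link $j$ receives a sequence of radii, starting from $\rho_0(j)=\gamma l_j$. Given $\rho_t(j)$, define
\begin{align*}
W_t(j)&=\{i\in L:\ l_i\ge K\lambda_t\max\{d(s_j,i),\rho_t(j)\}\},\\
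\rho_{t+1}(j)&=\min\{\rho:\ x(\{i\in W_t(j): l_i\le K\rho\})\ge\varepsilon_t\},
\end{align*}
where $\min\emptyset=\infty$. Then $\rho_{t+1}(j)\ge\lambda_t\rho_t(j)$, and so
\begin{equation}\label{E:radii}
\rho_t(j)\ge\gamma\Pi_tl_j .
\end{equation}
Each finite radius after $\rho_0(j)$ equals $l_i/K$ for some $i$, so there are at most $n$ of them.

Consider links $j\prec i$. If $d(s_j,i)<\rho_0(j)$, they are adjacent in $H_x$. Otherwise the \emph{level} of the pair is the unique $t$ with $\rho_t(j)\le d(s_j,i)<\rho_{t+1}(j)$, and they are adjacent if and only if
\[
l_i\ge K\lambda_t\,d(s_j,i).
\]
Let $N^+[j]$ consist of $j$ and its neighbors $i\succ j$.

\begin{lemma}\label{L:degree}
For fixed $\gamma$ and every link $j$, we have $x(N^+[j])\le\log_b\log\Delta+O(1)$.
\end{lemma}
\begin{proof}
The links $i\succeq j$ with $d(s_j,i)<\gamma l_j$ have mass $O(\gamma^m)$ by Lemma~\ref{L:pack}(a). The neighbors of level $t$ belong to $W_t(j)$. Those with $l_i<K\rho_{t+1}(j)$ have mass below $\varepsilon_t$, by the minimality of $\rho_{t+1}(j)$. Any others lie in $Q(s_j,\rho_{t+1}(j))$ and have mass at most $1$. A neighbor of level $t$ has $l_i/l_j\ge2^{b^t}$, so only levels $t\le\log_b\log\Delta$ occur. Finally, $\sum_t\varepsilon_t<2$.
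\end{proof}

\mypara{Feasibility of Independent Sets}
Fix an independent set $S$ of $H_x$. Any links $j\prec i$ in $S$ satisfy
\begin{equation}\label{E:indep}
d(s_j,i)\ge\gamma l_j\qquad\text{and}\qquad d(i,j)\ge d(s_j,i)/2\ge l_j .
\end{equation}
In particular, $S$ is separated. In the next two lemmas the constants do not depend on $\gamma$ or $t$. The first is the core of the argument. It bounds the total power of the links in a ball that pass $t$ levels within the radius of that ball.

\begin{lemma}\label{L:power}
There is a constant $c$ such that, for every point $p$, every $R>0$ and every $t\ge0$,
\[
\sum_{j\in S:\ d(s_j,p)\le R,\ \rho_t(j)\le R}l_j^\sigma\ \le\ E_tR^\sigma,
\qquad\text{where } E_t=c^{t+1}(t!)^2(\gamma\Pi_t)^{-\sigma}.
\]
\end{lemma}
\begin{proof}
We use induction on $t$. Let $t=0$, and consider the links in the sum with $\gamma l_j\in(2^{-q-1}R,2^{-q}R]$. By~\eqref{E:indep}, their senders are more than $2^{-q-1}R$ apart, so there are $O(2^{qm})$ of them. They contribute $O(2^{q(m-\sigma)}(R/\gamma)^\sigma)$, and the sum over $q\ge0$ is $O((R/\gamma)^\sigma)$.

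Now let $J$ be the set of links in the sum for $t+1$, and let $I=\{i\in L: l_i\le KR,\ d(p,i)\le2R\}$. For $j\in J$, the links $i\in W_t(j)$ with $l_i\le KR$ have mass at least $\varepsilon_t$. They all lie in $I$, since $d(s_j,i)\le l_i/(K\lambda_t)\le R$. Therefore
\[
\varepsilon_t\sum_{j\in J}l_j^\sigma\le\sum_{i\in I}x_i\sum_{j\in S:\ i\in W_t(j)}l_j^\sigma .
\]
Put $R_i=l_i/(K\lambda_t)$. If $i\in W_t(j)$, then $\rho_t(j)\le R_i$, and $s_j$ is within distance $R_i$ of $s_i$ or of $r_i$. By the induction hypothesis at these two points, the inner sum is at most $2E_tR_i^\sigma$. Lemma~\ref{L:pack}(b), with radius $KR$, now gives
\[
\sum_{j\in J}l_j^\sigma\le\frac{2E_t}{\varepsilon_t(K\lambda_t)^\sigma}\sum_{i\in I}x_il_i^\sigma
\le c\,(t+1)^2\lambda_t^{-\sigma}E_tR^\sigma=E_{t+1}R^\sigma,
\]
provided $c$ is at least twice the constant of that lemma.
\end{proof}

\begin{lemma}\label{L:feasible}
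If the constant $\gamma$ is large enough, every independent set $S$ of $H_x$ is safe.
\end{lemma}
\begin{proof}
We have $\log\Pi_t=(b^t-1)/(b-1)+t(t-1)/2$. For $\xi\in\{\tau,1-\tau\}$, the coefficient of $b^t$ in $\log(\lambda_t^\xi\Pi_t^{\xi-1})$ is $(\xi b-1)/(b-1)$. This is at most $0$ by the choice of $b$, so
\begin{equation}\label{E:decay}
\lambda_t^\xi\,\Pi_t^{\xi-1}\le2^{-(1-\xi)t^2/2+O(t+1)}.
\end{equation}

\emph{Affectance from shorter links.} Fix $i\in S$, and consider the links $j\prec i$ of $S$ whose pair with $i$ has level $t$. They satisfy $d_{ji}\ge\rho_t(j)$. Not being adjacent to $i$, they also satisfy $d_{ji}>l_i/(K\lambda_t)$. Let $R=2^ql_i/(K\lambda_t)$ with $q\ge1$. By Lemma~\ref{L:power} with $p=r_i$, those with $R/2<d_{ji}\le R$ cause affectance at most $2^\alpha E_t(l_i/R)^{\alpha-\sigma}$. The sum over $q$ is $O(E_t\lambda_t^{\alpha-\sigma})$. By~\eqref{E:decay} with $\xi=1-\tau$, the sum over all levels is
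\[
O\Big(\gamma^{-\sigma}\sum_{t\ge0}c^{t+1}(t!)^2\big(\lambda_t^{1-\tau}\Pi_t^{-\tau}\big)^\alpha\Big)=O(\gamma^{-\sigma}).
\]

\emph{Affectance from longer links.} Fix $j\in S$, and consider the links $i\succ j$ of $S$ whose pair with $j$ has level $t$. By~\eqref{E:radii}, each has $R/2\le d(s_j,i)<R$ for some $R=2^q\gamma\Pi_tl_j$ with $q\ge1$. For a given $q$, these links have $d_{ij}\ge R/4$ by~\eqref{E:indep}, and $l_i<K\lambda_tR$ by non-adjacency. Lemma~\ref{L:pack}(b), applied to the indicator of $S$, bounds their sum of $l_i^\sigma$ by $O((\lambda_tR)^\sigma)$. Their affectance on $j$ is thus $O(\lambda_t^\sigma(l_j/R)^{\alpha-\sigma})$. By~\eqref{E:decay} with $\xi=\tau$, the sum over $q$ and $t$ is
\[
O\Big(\gamma^{\sigma-\alpha}\sum_{t\ge0}\big(\lambda_t^{\tau}\Pi_t^{\tau-1}\big)^\alpha\Big)=O(\gamma^{\sigma-\alpha}).
\]
Both bounds tend to $0$ as $\gamma$ grows.
\end{proof}

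\mypara{The Algorithms}
It remains to choose $x$ and to extract independent sets from $H_x$ without losing a constant factor.

\begin{theorem}\label{T:main}
In a fading metric, for every $\tau\in(m/\alpha,1)$, there are polynomial-time algorithms for {\scheduling} and {\wcapacity} that use $P_\tau$ and have approximation ratio $\log_{b(\tau)}\log\Delta+O(1)$ with respect to unrestricted power control. Moreover, every separated set can be split into that many $P_\tau$-feasible sets.
\end{theorem}
\begin{proof}
Fix $\gamma$ as in Lemma~\ref{L:feasible}, and let $D$ be the bound of Lemma~\ref{L:degree}.

For {\scheduling}, let $k=\max_{p,r}|Q(p,r)|$. Then $k\le\opt$, and $k=1$ if $L$ is separated. The vector $x\equiv1/k$ lies in $\cX$, so $|N^+[j]|\le Dk$ for all $j$. Coloring $H_x$ greedily in decreasing order uses at most $Dk$ colors, and every color class is safe.

For {\wcapacity} with weights $\omega$, let $x$ maximize $\sum_i\omega(i)x_i$ over $\cX$. This value is at least the optimum. We round $x$ by the fractional local ratio method~\cite{BHNSS06}. In increasing order, set
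\[
\mu_i=\max\Big\{0,\ \omega(i)-\sum_{j\prec i:\ i\in N^+[j]}\mu_j\Big\}.
\]
Then, in decreasing order, add $j$ to the solution $A$ if $\mu_j>0$ and $j$ has no neighbor in $A$ so far. The set $A$ is independent, and hence safe. Every link $i$ satisfies $\omega(i)\le\sum_{j:\,i\in N^+[j]}\mu_j$, with equality if $i\in A$. Also, $N^+[j]$ meets $A$ whenever $\mu_j>0$. Hence
\[
\sum_i\omega(i)x_i\le\sum_j\mu_j\,x(N^+[j])\le D\sum_j\mu_j\le D\,\omega(A).\qedhere
\]
\end{proof}

\section{Scheduling with a Fixed Power Scheme}\label{sec:fixed}

On a given instance, $\opt_\tau$ may be far below $\opt\cdot\log\log\Delta$. To take advantage of this, we let a linear program decide which shorter links each link should exclude from its slot. We keep the assumptions of Sec.~\ref{sec:main}. For $j\prec i$, the variable $y_{ji}\in[0,1]$ is the extent to which $i$ excludes $j$. For a constant $B$, we minimize $k$ subject to
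\begin{align}
\sum_{i\succ j}y_{ji}&\le k&&\text{for all }j\in L,\label{E:lp1}\\
\sum_{j\prec i}x_j(1-y_{ji})\,\hat a(j,i)&\le B&&\text{for all }i\in L\text{ and }x\in\cX.\label{E:lp2}
\end{align}

\begin{lemma}\label{L:lp}
If the constant $B$ is large enough, the program has a solution with $k\le\opt_\tau$.
\end{lemma}
\begin{proof}
Define the \emph{zone} of a link $h$ as $Z(h)=\{j\in L: j\prec h,\ d_{jh}\le l_h/K\}$. Fix an optimal $P_\tau$-schedule. For each of its slots $S$ and each $j\in L$, set $y_{ji}=1$ for the $\prec$-first link $i\in S$ with $j\in Z(i)$, if there is one. All other variables are $0$. Then~\eqref{E:lp1} holds with $k=\opt_\tau$.

To check~\eqref{E:lp2}, fix $x\in\cX$ and a link $i$ in slot $S$. If $j\prec i$ and $y_{ji}=0$, then either $j\notin Z(i)$, or $j\in Z(h)$ for some $h\in S$ with $h\prec i$.

A link of the first kind has $R/2<d_{ji}\le R$ for some $R=2^ql_i/K$ with $q\ge1$, and $l_j\le KR$. By Lemma~\ref{L:pack}(b), each $q$ contributes $O((l_i/R)^{\alpha-\sigma})$. The total is $O(1)$.

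For the second kind, separation gives $d(r_h,r_i)>2l_h/K$. Hence every $j\in Z(h)$ satisfies
\[
d_{hi}\le l_h+d(r_h,r_i)\le(K/2+1)\,d(r_h,r_i)\le(K+2)\,d_{ji}.
\]
By Lemma~\ref{L:pack}(b), $\sum_{j\in Z(h)}x_jl_j^\sigma=O(l_h^\sigma)$. The whole zone $Z(h)$ therefore contributes $O(a(h,i))$. The sum over $h$ is $O(a(S,i))=O(1)$.
\end{proof}

\begin{theorem}\label{T:fixed}
In a fading metric, for every $\tau\in(m/\alpha,1)$, a $P_\tau$-schedule with $O(\opt_\tau)$ slots can be found in polynomial time.
\end{theorem}
\begin{proof}
Round the coefficients $\hat a(j,i)$ in~\eqref{E:lp2} down to multiples of $1/n$. This lowers each left side by at most $1$. Separating over~\eqref{E:lp2} is a linear program over $\cX$, so the ellipsoid method finds an optimal $y$. For $j\prec i$ put
\[
g(i,j)=2y_{ji}+\hat a(i,j)+\mathbf 1[d(i,j)\le l_j].
\]
For each $j$ we have $\sum_{i\succ j}g(i,j)=O(\opt_\tau)$. For the first term this is Lemma~\ref{L:lp}. Each slot of an optimal $P_\tau$-schedule contributes $O(1)$ to the second term by Lemma~\ref{L:near} with $\lambda=1$, and $O(1)$ to the third by Lemma~\ref{L:pack}(a).

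Scan the links in decreasing order, and put $j$ in the first class whose current members $i$ have $\sum_ig(i,j)<1$. This uses $O(\opt_\tau)$ classes. Each class is separated, so its indicator lies in $\cX$. Within a class $y_{ji}<1/2$, so by~\eqref{E:lp2} each link receives truncated affectance at most $2(B+1)$ from shorter links. It receives less than $1$ from longer links. Lemma~\ref{L:split} splits the class into $O(1)$ safe sets.
\end{proof}

The shorter of the schedules from Thms.~\ref{T:main} and~\ref{T:fixed} meets both guarantees.

\section{Approximations in General Metrics}\label{sec:general}

In this section the metric and $\alpha>0$ are arbitrary, and $\tau=1/2$. We first treat instances whose lengths are polynomially related, and then combine the solutions for such instances.

\mypara{Polynomially Related Lengths}
The greedy algorithm of~\cite{HM11,HHMW13} loses a factor $O(\log\log\Delta)$ for unit weights. We show that this factor disappears under the weights $\psi(i)=1/l_i$.

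\begin{lemma}\label{L:greedy}
In polynomial time one can find a safe set $A\subseteq L$ such that $\psi(S)=O(\psi(A))$ for every feasible $S\subseteq L$.
\end{lemma}
\begin{proof}
For $i\ne j$, let $w(i,j)=\min\{1,(\sqrt{l_il_j}/d(i,j))^\alpha\}$. For any set $F$, let $F_t$ be its \emph{length class} $\{i\in F:2^t\le l_i<2^{t+1}\}$. Scan $L$ in increasing order, and add $i$ to a set $G$ if its current members $j$ have $\sum_jw(i,j)\le1/2$.

We first compare $G$ with a $P$-feasible set $S$. For distinct $i,h\in S_t$, separation gives $d_{hi}\le d(i,h)+l_i+l_h=O(d(i,h))$. Write the SINR conditions in the form $\sum_{h\ne i}P(h)l_i^\alpha/(P(i)d_{hi}^\alpha)\le1$ and add them over $i\in S_t$. Since $P(h)/P(i)+P(i)/P(h)\ge2$, we get
\[
\sum_{i\in S_t}\ \sum_{h\in S_t\setminus\{i\}}\big(2^t/d(i,h)\big)^\alpha=O(|S_t|).
\]
So the inner sum is $O(1)$ for all $i$ in a subset $S'_t$ containing at least half of $S_t$. The union $S'$ of these subsets has $\psi(S')\ge\psi(S)/4$.

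For any point $p$, let $h\in S'_t$ be the link nearest to $p$. Then $d(i,h)\le2d(p,i)$ for all $i\in S'_t$, so $\sum_{i\in S'_t}\min\{1,(2^t/d(p,i))^\alpha\}=O(1)$. Applying this at both nodes of a link $j$ gives
\[
\sum_{i\in S',\,i\succ j}\psi(i)\,w(i,j)=\sum_{t:\,2^{t+1}>l_j}O(2^{-t})=O(\psi(j)).
\]
Each $i\in S'\setminus G$ was rejected by the scan, and therefore
\[
\psi(S'\setminus G)\le2\sum_{j\in G}\ \sum_{i\in S',\,i\succ j}\psi(i)\,w(i,j)=O(\psi(G)).
\]
Thus $\psi(S)=O(\psi(G))$.

It remains to extract a safe set from $G$. Any two links of $G$ have $w(i,j)\le1/2$. So $G$ is separated, and $a(i,j)\le w(i,j)$ on $G$. In each $G_t$, the average of $\sum_{j\in G_t\setminus\{i\}}w(i,j)$ over $i$ is at most $1$. Keep the links for which this sum is at most $2$; they form at least half of $G_t$. Fix an integer $q$ with $4(K+2)^\alpha2^{-(q-1)\alpha/2}\le1/2$. Of the remaining links, keep only those whose index $t$ lies in the heaviest residue class modulo $q$. The resulting set $F$ has $\psi(F)\ge\psi(G)/(4q)$.

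We claim that $a(F,j)\le4$ for $j\in F_t$, by downward induction on $t$. The lower length classes contribute at most $1/2$, and $F_t$ contributes at most $2$. To the union of the higher classes apply Lemma~\ref{L:near} with $\lambda=2^{q-1}$. The two deleted links contribute at most $1/2$ each. The rest contribute at most $1/2$, by the induction hypothesis and the choice of $q$. This proves the claim. Split $F$ by Lemma~\ref{L:split} and let $A$ be the heaviest part.
\end{proof}

\begin{lemma}\label{L:poly}
Both problems have $O(\log(n\Delta))$-approximation algorithms that output safe sets.
\end{lemma}
\begin{proof}
For {\scheduling}, apply Lemma~\ref{L:greedy} repeatedly to the unscheduled links. Each round removes an $\Omega(1/\opt)$ fraction of their $\psi$-weight. The initial weight is at most $n\Delta$ times that of any single link, so $O(\opt\cdot\log(n\Delta))$ rounds suffice.

For {\wcapacity}, discard the links of weight below $\max_i\omega(i)/(2n)$. This costs at most half of the optimum. Divide the rest into $O(\log(n\Delta))$ groups, in each of which $\omega(i)/\psi(i)$ varies by a factor of at most $2$. Apply Lemma~\ref{L:greedy} to each group and return the best result.
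\end{proof}

\mypara{Clusters}
Let $\nu=(4\beta n)^{1/\alpha}$ and $M=2(2n+\nu+K^2)=n^{O(1)}$. Two links \emph{interact} if $d(i,j)\le\nu\sqrt{l_il_j}$. Links that do not interact have affectance at most $1/(4\beta n)$ on each other. Hence a union of disjoint safe sets is $P_{1/2}$-feasible if no two links from different sets interact.

\emph{Band} $t$ consists of the links with lengths in $[M^t,M^{t+1})$. Its \emph{clusters} are its connected components under the relation $d(i,j)\le M^{t+2}$. Interacting links of one band lie in the same cluster. Let $C$ be a cluster of band $t$. Its \emph{parents} are the clusters of bands $t+1$, $t+2$ and $t+3$ that contain a link interacting with a link of $C$. We call $C$ a \emph{child} of each of them. Its \emph{guards} are the links of bands $t+4$ and higher that interact with a link of $C$. The next lemma applies the counting argument of~\cite{H12} to a whole cluster at once.

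\begin{lemma}\label{L:cluster}
A cluster has at most three parents, and a feasible set contains at most $\log\log\Delta+1$ of its guards.
\end{lemma}
\begin{proof}
Fix a node $p$ of a cluster $C$ of band $t$. All nodes of $C$ are within distance $2nM^{t+2}$ of $p$. If a link $i$ of band $t'>t$ interacts with a link of $C$, then
\begin{equation}\label{E:cluster}
d(p,i)\le2nM^{t+2}+\nu\sqrt{l_iM^{t+1}} .
\end{equation}
This is at most $(2n+\nu)M^{t'+1}\le M^{t'+2}/2$. So all such links of band $t'$ lie in one cluster.

Let $U=M^{t+3}$. For a guard $i$, inequality~\eqref{E:cluster} gives $d(p,i)\le\sqrt{l_iU}$. Two guards $i\prec h$ in a feasible set thus satisfy $\kappa l_i<2\sqrt{l_hU}$. In terms of $\theta_i=l_i/(K^2U)$, this says $\theta_h>\theta_i^2$. Every guard has $2\le\theta_i\le\Delta$, and the bound follows.
\end{proof}

\begin{theorem}\label{T:general}
In every metric and for every $\alpha>0$, there are polynomial-time algorithms for {\scheduling} and {\wcapacity} that use mean power and have approximation ratio $\log\log\Delta+O(\log n)$ with respect to unrestricted power control.
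\end{theorem}
\begin{proof}
Put $D=\log\log\Delta+1$. Within a cluster, Lemma~\ref{L:poly} has ratio $Y=O(\log n)$.

For {\scheduling}, split each cluster into at most $Y\cdot\opt$ safe sets. Process the clusters by decreasing band. Give the safe sets of $C$ distinct colors, taking the smallest ones not used in a parent of $C$ or on a guard of $C$. By Lemma~\ref{L:cluster}, at most $(3Y+D)\,\opt$ colors are forbidden, so $(4Y+D)\,\opt$ colors suffice. Links of one color in different clusters do not interact, so each color class is $P_{1/2}$-feasible.

For {\wcapacity}, process the clusters by increasing band, computing a number $\mu_C\ge0$ for each. For $i\in C$ put
\[
\omega'(i)=\omega(i)-\sum_{C':\ i\text{ is a guard of }C'}\mu_{C'} .
\]
Let $A_C$ be the output of Lemma~\ref{L:poly}, with weights $\omega'$, on the links of $C$ with $\omega'(i)>0$. Set
\[
\mu_C=\max\Big\{0,\ \omega'(A_C)-\sum_{C'\text{ child of }C}\mu_{C'}\Big\}.
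\]
Then, by decreasing band, accept $C$ if $\mu_C>0$, no parent of $C$ is accepted, and no guard of $C$ lies in the set $A_{C''}$ of an accepted cluster $C''$. The union $A$ of the sets $A_C$ over the accepted clusters is $P_{1/2}$-feasible.

Let $V=\sum_C\mu_C$. For an accepted cluster $C$,
\[
\omega(A_C)=\mu_C+\sum_{C'\text{ child of }C}\mu_{C'}+\sum_{i\in A_C}\ \sum_{C':\ i\text{ is a guard of }C'}\mu_{C'} .
\]
By the acceptance rule, every positive $\mu_{C'}$ occurs in at least one of these expressions. Hence $\omega(A)\ge V$. Each cluster has at most three parents, so $\sum_C\omega'(A_C)\le4V$. For any feasible set $S$, Lemma~\ref{L:cluster} now gives
\[
\omega(S)\le DV+\sum_C\omega'(S\cap C)\le DV+Y\sum_C\omega'(A_C)\le(D+4Y)\,\omega(A).\qedhere
\]
\end{proof}

\section{Limitations of Arbitrary Oblivious Rules}\label{sec:lower}

Let $\varphi:[1,\Delta]\to\R_{>0}$ be any function, used as the power assignment $P(i)=\varphi(l_i)$. It need not be monotone, and it may be chosen with knowledge of $\Delta$. We say that $\varphi$ \emph{loses a factor $D$} if there is a weighted feasible set, with lengths in $[1,\Delta]$, in which every $\varphi$-feasible subset has at most a $1/D$ fraction of the weight. Such a set needs at least $D$ slots under $\varphi$, so the loss applies to both problems. Our arguments use only the interference terms, and so they also apply to every multiple of $\varphi$.

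Define $u(z)=\alpha^{-1}\log_\Gamma\varphi(\Gamma^z)$ and $v(z)=z-u(z)$. In a chain, the interference of link $h$ at link $t$, divided by the signal of link $t$, is
\begin{equation}\label{E:rel}
\big(\Gamma^{u(z_h)+v(z_t)}/d_{ht}\big)^\alpha .
\end{equation}

\begin{lemma}\label{L:clique}
Let $z_1,\dots,z_T$ be $b$-spread. Suppose that $u$ and $v$ are non-decreasing on this sequence, and that $\max\{u(z_t)-u(z_1),\,v(z_t)-v(z_1)\}\ge(z_t-z_1)/b$ for all $t$. Then some chain on the sequence contains no $\varphi$-feasible pair.
\end{lemma}
\begin{proof}
Let $t\ge2$. If the maximum is attained by $u$, put the sender of link $t$ on the left. For every $h<t$,
\[
u(z_t)+v(z_h)\ge u(z_t)-u(z_1)+z_1\ge z_{t-1}+1\ge\log_\Gamma d_{th}.
\]
By~\eqref{E:rel}, the interference of $t$ at $h$ is at least the signal of $h$. Since $\beta>1$, the pair is not $\varphi$-feasible. If the maximum is attained by $v$, put the receiver on the left. The same computation gives $v(z_t)+u(z_h)\ge\log_\Gamma d_{ht}$.
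\end{proof}

For an arbitrary $\varphi$, we can ensure the hypotheses of Lemma~\ref{L:clique} only on a subset of the exponents. The following density increment argument shows that this costs nothing in the leading constant.

\begin{lemma}\label{L:dense}
Fix $b>1$ and let $X\to\infty$. If $A\subseteq\{0,\dots,X-1\}$ and $|A|\ge X^{1-o(1)}$, then $A$ contains a $b$-spread sequence of length at least $(1-o(1))\log_bX$.
\end{lemma}
\begin{proof}
Fix $c>b$, an integer $r\ge1$, and $\eta\in(0,1/2]$ with $(4+b)\eta\le(c-b)c^{-r}$. For a finite nonempty set $B$ of integers, let $J(B)=\max B-\min B+1$ and $\Phi(B)=|B|/J(B)^{1-\eta}$. We claim that every $B$ with $\Phi(B)\ge2$ has a nonempty subset $B'$ such that
\begin{equation}\label{E:round}
\Phi(B')\ge(1-\eta)c^{-r\eta}\,\Phi(B),
\end{equation}
and every $b$-spread sequence in $B'$ can be extended by $r$ elements of $B$.

To prove the claim, replace $B$ by a subset that maximizes $\Phi$. Translate it so that $\min B=0$, and let $J=J(B)$. Since $J^\eta\ge\Phi(B)\ge2$, we have $\eta J\ge\eta2^{1/\eta}\ge2$. By maximality, an interval of $\lambda J$ integers contains at most a fraction $\lambda^{1-\eta}\le(1-\eta)\lambda+\eta$ of $B$. Applying this to $[0,y)$ and $[y,J)$ gives, for integers $0\le y\le J$,
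\begin{equation}\label{E:equi}
(1-\eta)\frac yJ\le\frac{|B\cap[0,y)|}{|B|}\le(1-\eta)\frac yJ+\eta .
\end{equation}
Thus $B$ meets every interval $[y,y')\subseteq[0,J)$ with integer ends and $y'-y\ge3\eta J$. It therefore meets every real subinterval of $[0,J]$ of length $4\eta J$. For $h=1,\dots,r$, choose $y_h\in B\cap[(c^{h-r}-4\eta)J,\ c^{h-r}J]$. By the choice of $\eta$,
\[
y_h\ge b\,(c^{h-1-r}J+1).
\]
So $y_1,\dots,y_r$ extend any $b$-spread sequence in $B'=B\cap[0,c^{-r}J)$. The lower bound in~\eqref{E:equi}, with $y=\lceil c^{-r}J\rceil$, gives $\Phi(B')\ge(1-\eta)(y/J)^\eta\Phi(B)$. This implies~\eqref{E:round}.

Apply the claim repeatedly, starting from $A$, until $\Phi$ drops below $2$. Initially $\ln\Phi(A)\ge(\eta-o(1))\ln X$, and each step lowers $\ln\Phi$ by at most $\eta(r\ln c+2)$. Take one element of the last set and extend it back through all the steps. The resulting sequence has length at least $(1-o(1))\,r\ln X/(r\ln c+2)$. Since $c>b$ and $r$ were arbitrary, the lemma follows.
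\end{proof}

We also need to exclude rules for which $\varphi(l)/l^m$ often fails to grow. The construction is a variant of the planar instance used in~\cite{HTprice} against $\tau<2/\alpha$.

\begin{lemma}\label{L:grid}
Let $m<\alpha$ be a positive integer. If $\varphi(\ell)/\ell^m$ is non-increasing on $T$ powers $\ell_1<\dots<\ell_T$ of $\Gamma$ in $[1,\Delta]$, then $\varphi$ loses a factor $\Omega(T/\log\log\Delta)$ in $\R^m$.
\end{lemma}
\begin{proof}
For each $t$, tile $[0,4\ell_T]^m$ by cubes of side $4\ell_t$. These tilings are nested. In the cube with lowest corner $p$, place a link from $p+\ell_t(1,1,\dots,1)$ to $p+\ell_t(2,1,\dots,1)$, with weight $\ell_t^m$. The total weight is $T\ell_T^m$.

The nodes at scale $t$ are distinct points of $\ell_t\mathbb Z^m\setminus4\ell_t\mathbb Z^m$, and the nodes at larger scales lie in $4\ell_t\mathbb Z^m$. So the whole set is separated. By Thm.~\ref{T:main}, it has a feasible subset of weight $\Omega(T\ell_T^m/\log\log\Delta)$.

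Now let $S$ be $\varphi$-feasible and let $i\in S$. Any other $j\in S$ whose cube lies inside that of $i$ has $d_{ji}\le4\sqrt m\,l_i$ and $\varphi(l_j)/\varphi(l_i)\ge(l_j/l_i)^m$. By the SINR condition of $i$, these links have total weight $O(l_i^m)$. The maximal cubes of the links in $S$ have disjoint interiors. Summing over them shows that $S$ has weight $O(\ell_T^m)$.
\end{proof}

\begin{theorem}\label{T:lower}
The following hold as $\Delta\to\infty$, with error terms independent of $\varphi$.
\begin{itemize}
\item[(a)] For each $\tau\in(0,1)$, the scheme $P_\tau$ loses a factor $\log_{b(\tau)}\log\Delta-O(1)$ on the line.
\item[(b)] Every $\varphi$ loses a factor $(1-o(1))\log\log\Delta$ on the line, on a set of $O((\log\log\Delta)^3)$ links.
\item[(c)] If $m<\alpha$, every $\varphi$ loses a factor $(1-o(1))\log_{b^*}\log\Delta$ in $\R^m$, where $b^*=\min\{2,\alpha/m\}$.
\end{itemize}
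\end{theorem}
\begin{proof}
All chains below have unit weights and are feasible by Lemma~\ref{L:chain}. For (a) we may take $u(z)=\tau z$ and $v(z)=(1-\tau)z$. Apply Lemma~\ref{L:clique} to the standard $b(\tau)$-spread sequence.

For (b) and (c), let $X=\lfloor\log_\Gamma\Delta\rfloor$ and $T=\lceil(\log\log\Delta)^3\rceil=X^{o(1)}$. We use the exponents $0,\dots,X-1$. Suppose first that $u$ or $v$ is non-increasing on some $T$ of them, and take any chain on these. For $h<t$, both $d_{ht}$ and $d_{th}$ are at most $2\ell_t$. If $u$ is non-increasing, then by~\eqref{E:rel} each link receives relative interference at least $2^{-\alpha}$ from every shorter link. If $v$ is non-increasing, it receives that much from every longer link. In both cases a $\varphi$-feasible subset has at most $1+2^\alpha$ links. So $\varphi$ loses a factor $\Omega(T)$, which is more than either part claims.

Otherwise we use the Erd\H{o}s--Szekeres theorem~\cite{ES35}: a sequence of $k$ reals with no non-increasing subsequence of length $T$ has an increasing one of length at least $k/T$. Two applications give a set $A$ of at least $X/T^2$ exponents on which both $u$ and $v$ increase. Since $u(z)+v(z)=z$, Lemma~\ref{L:clique} applies with $b=2$ to every $2$-spread sequence in $A$. Such a sequence has $O(\log X)$ terms, and Lemma~\ref{L:dense} gives (b).

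For (c), consider $u(z)-mz/\alpha$ on $A$. If it is non-increasing on $T$ exponents, Lemma~\ref{L:grid} gives a loss of $\Omega((\log\log\Delta)^2)$. If not, it increases on a set $A'\subseteq A$ of size at least $X/T^3$. For $z<z'$ in $A'$ we then have $u(z')-u(z)\ge(z'-z)m/\alpha$. Lemmas~\ref{L:clique} and~\ref{L:dense} therefore apply to $A'$ with $b=b^*$.
\end{proof}

Part (a) shows that Thm.~\ref{T:main} is tight up to its additive constant. In part (b) we have $\log n=o(\log\log\Delta)$, so the first term of Thm.~\ref{T:general} is needed for every oblivious rule, with its coefficient $1$. The second term is needed because of the equal-length instances of~\cite{HM11,HTprice}.

Finally, define the \emph{price of oblivious power} as the infimum, over all $\varphi$, of the worst factor by which the optimum under $\varphi$ falls short of the unrestricted optimum. Here lengths lie in $[1,\Delta]$, and $\varphi$ is scaled so that no link is weak. The supremum of $b(\tau)$ over $\tau\in(m/\alpha,1)$ is $b^*$, so Thm.~\ref{T:main} and Thm.~\ref{T:lower}(c) match.

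\begin{corollary}
In $\R^m$ with $m<\alpha$, the price of oblivious power for {\scheduling} and for {\wcapacity} is $(1+o(1))\log\log\Delta/\log\min\{2,\alpha/m\}$.
\end{corollary}

\end{document}
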